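# Perceptron Is Time-Optimal: The Cost of Looking at Examples when Learning Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The Perceptron-based algorithm of Yan and Zhang learns a halfspace on the unit sphere to error $\epsilon$ in time $\tilde O(d^2/\epsilon)$, at any fixed noise rate. It spends this time mostly on examples that it then discards. We prove unconditionally that no algorithm can avoid this work. Under random classification noise of rate $\eta\ge0$, a learner must exchange $\Omega\big(\frac{d^2}{(1-2\eta)^2\epsilon}\big)$ bits with its examples, even if labels and computation are free and each example is preprocessed into an arbitrary data structure. The bound is tight up to a constant factor unless $1-2\eta$ is exponentially small. Under bounded noise we also find a sharp threshold at $d\log_2\frac1\epsilon$ bits per example, below which exponentially many examples are needed. Under random classification noise, one bit per example is enough.

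## 1 Introduction

This paper asks how fast a homogeneous halfspace can be learned under the uniform distribution on the sphere. Yan and Zhang [YZ17] showed that their Active-Perceptron uses a near-optimal number of labels. Its running time is $\tilde O\big(\frac{d^2}{(1-2\eta)^3\epsilon}\big)$ under $\eta$-bounded noise and $\tilde O(d^2/\epsilon)$ under adversarial noise. The time goes into rejection sampling: about $d/\epsilon$ examples are drawn, and one inner product is computed for each to see whether it lies in a thin band.

It is known that $\Omega(d/\epsilon)$ examples are necessary [L95]. It does not follow that each must be read in full. Only $\tilde O(d\ln\frac1\epsilon)$ of them are ever used, and one might hope to reject the others from a few coordinates, a sketch or a hash. For large-margin data, a Perceptron that runs in sublinear time does exist [CHW12].

The usual information-theoretic arguments do not settle the matter, because they count the bits that the learner receives. If an example is told the current halfspace for free, it can report in one bit whether it is in the band, and $\tilde O(d/\epsilon+d^2)$ bits suffice in all. We show that once the questions are charged along with the answers, the cost is the product $d\cdot d/\epsilon$.

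### 1.1 Our Results

We let the learner hold a two-way conversation with each example. This covers reading its bits, probing any data structure built from it, and talking to a client that owns it. Write $\zeta=1-2\eta$.

**Theorem 1 (Informal).** *Under random classification noise, including $\eta=0$, learning to error $\epsilon$ takes $\Omega\big(\frac{d^2}{\zeta^2\epsilon}\big)$ bits of conversation. A learner that reads exact real coordinates takes $\Omega\big(\frac{d^2}{\zeta^2\epsilon\ln d}\big)$ steps.*

So the running time of Active-Perceptron is optimal in $d$ and $\epsilon$, up to logarithms, in both of its noise models.

Theorem 1 concerns the total work. Under bounded noise, some examples also require much more than $d$ bits, and polynomially many extra examples cannot make up for this.

**Theorem 2 (Informal).** *Under $\eta$-bounded noise, a learner that exchanges at most $B$ bits with each example needs $\exp\big(\Omega(\min\{d,\ \eta2^{-B/d}/\epsilon\})\big)$ examples.*

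Theorem 3 gives matching upper bounds on the total and on the threshold for $B$. Table 1 summarizes the results.

*Table 1: Learning under bounded noise with fixed $\eta\in(0,\frac12)$. In the last row $\epsilon=d^{-\Theta(1)}$.*

| Resource | Lower bound | Upper bound |
|---|---|---|
| Time, earlier work | $\Omega(d/\epsilon)$ [L95] | $\tilde O(d^2/\epsilon)$ [YZ17] |
| Time, this work | $\Omega(d^2/(\epsilon\ln d))$ | |
| Total bits, this work | $\Omega(d^2/\epsilon)$ | $O(d^2/\epsilon)$ |
| Bits per example with $\mathrm{poly}(d)$ examples, this work | $(1-o(1))d\log_2\frac1\epsilon$ | $(1+o(1))d\log_2\frac1\epsilon$ |

## 2 Related Work

**Efficient Learning of Halfspaces.** Later work extends the guarantees of [YZ17] to broader distributions [ZL21]. For random classification noise on Gaussian data, the optimization routine of [DDKWZ23] runs in time $\tilde O(d^2/(\zeta^2\epsilon))$, given the threshold and a warm start. We know of no earlier time lower bound for this problem that contains the product $d^2/\epsilon$. The lower bounds of [CHW12] are for worst-case input matrices.

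**Learning with Limited Communication.** Lower bounds for distributed estimation [BGMNW16] and logistic regression [BÖ19] charge only for what the data holders say. As explained above, such bounds cannot reach $d^2/\epsilon$. Dagan and Feldman [DF20] prove an exponential lower bound for large-margin learning, for non-interactive protocols and worst-case distributions. Theorem 2 allows full interaction and uses the uniform distribution.

Two-way lower bounds are known for linear programming on worst-case inputs [VWW20, G+24]. The latter paper uses a high-precision inner product problem. In those problems every party's input matters, whereas a learner may ignore any example it likes.

**Gap-Hamming.** Chakrabarti and Regev [CR12] proved that estimating the inner product of two unit vectors to within $1/\sqrt d$ takes $\Omega(d)$ bits. Rao and Yehudayoff [RY22] used Fourier analysis on the hypercube to show that the inner product is anti-concentrated and smooth on large rectangles, which handles exactly specified inner products. Our Lemma 2 is a spherical counterpart of their result. Lemma 3 is a counterpart, for exact inner products, of a divergence bound of Hadar, Liu, Polyanskiy and Shayevitz [HLPS19] for correlated Gaussians. We derive both from Lemma 1, which gives Gaussian Fourier decay and remains informative for protocols much longer than $d$ bits.

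**Other Ideas Used.** Splitting one party from all the others is standard in multiparty communication [PVZ12]. Inequality (2) is a weighted form of the fact that a channel's contraction is controlled by its Hellinger diameter [OP22]. The construction for Theorem 2 follows lower bounds for deconvolution [F91] and moment matching with bounded noise [DKKTZ22]. The epochs in Theorem 3 follow margin-based learning [BBZ07].

## 3 Definitions and Settings

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We assume that $d$ exceeds an absolute constant and that $0<\epsilon\le\frac1{4\pi}$.

Examples $(x_i,y_i)$ are i.i.d., with $x_i$ uniform on $\mathbb S^{d-1}$. Let $h_u(x)=\operatorname{sign}(u\cdot x)$, and let $\theta(u,v)$ be the angle between $u$ and $v$, so that $\mathbb P[h_u\ne h_v]=\theta(u,v)/\pi$.

The noise is *$\eta$-bounded* if $\mathbb P[y\ne h_u(x)\mid x]\le\eta<\frac12$ for all $x$. It is *random classification noise* if equality always holds. An algorithm *learns to error $\epsilon$* if, for every $u$ and every admissible noise, it outputs with probability at least $2/3$ a classifier $h$ with $\mathbb P[h\neq h_u]\le\epsilon$. The classifier need not be a halfspace.

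**Definition 1 (Learner).** Each of $n$ examples is kept in its own *store*. All labels and all random coins are public. Once these are fixed, each store has a binary protocol tree whose nodes belong either to the store or to the learner. In one step, the learner picks a store and advances that conversation by one bit.

The bit at a node of store $i$ is a function of $x_i$. The learner's choices, bits, stopping time and output are arbitrary measurable functions of everything it has seen.

The learner has *cost* $T$ if $n$ plus the total number of bits is always at most $T$. It has *width* $B$ if no conversation ever exceeds $B$ bits.

**Definition 2 (Coordinate Learner).** A coordinate learner instead reads, in each step, one exact real coordinate of one example. Its cost is $n$ plus the number of reads.

An algorithm that draws examples on demand, or that meets its resource bounds only on its successful runs, fits these definitions after we abort it at its budget.

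## 4 Main Lemmas

Both lower bounds reduce to a two-party problem. Bob holds one example. Alice knows a plane containing the target and simulates everything else.

A *$B$-bit test* is an average of indicator functions, each of a disjoint union of at most $2^B$ measurable rectangles $S\times S'$. If Alice accepts or rejects after a randomized conversation of at most $B$ bits, her acceptance probability is a $(B+1)$-bit test. Local preprocessing, and multiplication by the indicator of a rectangle, turn $B$-bit tests into $B$-bit tests.

**Lemma 1 (Fourier Decay).** *Let $a\in\mathbb R^{m\times2}$ and $b\in\mathbb R^m$ have independent $N(0,1)$ entries, and let $Z=a^\top b/\sqrt m$. Let $A$ be a $B$-bit test and $\tau=2^{-B/m}$. For all nonzero $\xi\in\mathbb R^2$ and all real $0<N\le m/4$,*
$$\big|\mathbb E[A(a,b)e^{i\xi\cdot Z}]\big|\le\Big(\frac{2eN}{\tau^2|\xi|^2}\Big)^N .$$

For $\tau|\xi|\le\sqrt m$, the best $N$ gives $\exp(-\tau^2|\xi|^2/(2e^2))$. In this sense every $B$-bit protocol sees the inner product through a Gaussian blur of width about $2^{-B/m}$.

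We next move to the sphere. Alice holds a *frame* $F\in\mathbb R^{d\times2}$ with orthonormal columns, and Bob holds $x\in\mathbb S^{d-1}$. For $\rho$ in the unit disk, let $\mu_\rho$ be the law of $(UF,Ux)$, where $F^\top x=\rho$ and $U$ is a Haar-random orthogonal matrix. This law depends only on $\rho$.

**Lemma 2 (Smoothness).** *Let $8\le m\le d-3$ be an integer, let $A$ be an $m$-bit test, and let $\alpha(\rho)=\mathbb E_{\mu_\rho}A$. Then $|\alpha(\rho)-\alpha(0)|\le C\sqrt m\,|\rho|$.*

Alice's *view* consists of her input, the coins and the conversation. Let $V_\rho$ be its law under $\mu_\rho$, and let $\ell(\rho)$ be the expected length of the conversation. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma 3 (Value of a Conversation).** *For all $\rho$ and all $|\rho_0|\le2/\sqrt d$,*
$$H^2(V_\rho,V_{\rho_0})\le C\,(1+d|\rho|^2)\,\frac{1+\ell(\rho_0)}d .$$

Only the length at $\rho_0$ appears on the right. So a conversation that is short on typical examples cannot be informative on the rare examples in the band.

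**Lemma 4 (Exact Coordinates).** *Suppose that Alice instead reads exact coordinates of $x$ adaptively, and that $\ell$ counts her reads. Then Lemma 3 holds with $C\ln d$ in place of $C$.*

## 5 Lower and Upper Bounds

This section states the bounds formally. The proofs are in the appendices.

### 5.1 Total Cost

**Theorem 1.** *Let $0\le\eta<\frac12$. Every learner that learns to error $\epsilon$ under random classification noise of rate $\eta$ has cost at least $c\,d^2/(\zeta^2\epsilon)$. Every such coordinate learner has cost at least $c\,d^2/(\zeta^2\epsilon\ln d)$.*

The theorem follows from Lemmas 3 and 4. Once the target is known to within $O(\epsilon)$, a whole example is worth $O(\zeta^2\epsilon)$ nats. An $\ell$-bit conversation recovers an $O((1+\ell)/d)$ fraction of this, and the learner needs $\Omega(d)$ nats.

### 5.2 Width under Bounded Noise

**Theorem 2.** *Let $0<\eta<\frac12$. Every learner of width $B$ that learns to error $\epsilon$ under $\eta$-bounded noise has*
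$$n\ge c\,\exp\Big(c\min\Big\{d,\ \frac{\eta\,2^{-B/d}}\epsilon\Big\}\Big).$$

Two nearby halfspaces differ on a thin wedge. The low-frequency part of this difference is uniformly small, so bounded noise can cancel it exactly. By Lemma 1, what remains is almost invisible.

### 5.3 Matching Upper Bounds

**Theorem 3.** *There are learners to error $\epsilon$ with each of the following guarantees.*

1. *Under $\eta$-bounded noise, cost $O\big(\frac{d^2}{\zeta^2}(\frac1\epsilon+\ln^2\frac1\epsilon\ln\frac1\zeta)\big)$.*
2. *Under $\eta$-bounded noise, width $d\log_2\frac1{\zeta\epsilon}+O(d)$ and $n=O(d/(\zeta\epsilon)^2)$.*
3. *Under random classification noise, width $1$ and $n=O(d^2/(\zeta\epsilon)^2)$.*

The first two learners minimize empirical error and are not claimed to be computationally efficient.

By item 1, the optimal cost is $\Theta(d^2/(\zeta^2\epsilon))$ in both noise models whenever $\zeta\ge e^{-1/\sqrt\epsilon}$.

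For the width, fix $\eta>0$ and $\delta>0$, and let $\epsilon=d^{-\Theta(1)}$. Under bounded noise, width $(1+\delta)d\log_2\frac1\epsilon$ permits polynomially many examples, while width $(1-\delta)d\log_2\frac1\epsilon$ forces $\exp(d^{\Omega(1)})$. Item 3 shows that random classification noise has no such threshold.

## 6 Implications to Running Time

**Corollary 1.** *Consider any active or passive algorithm that learns to error $\epsilon$ under $\eta$-bounded noise.*

1. *If it reads its examples one real coordinate at a time, it takes time $\Omega(d^2/(\zeta^2\epsilon\ln d))$.*
2. *Suppose each example is first converted, for free, into an arbitrary table of at most $2^W$ words of $W$ bits. If the algorithm probes one word per step, it takes time $\Omega(d^2/(\zeta^2\epsilon W))$.*

*Under adversarial noise of any rate, both statements hold with $\zeta=1$.*

*Proof.* Drawing an example takes a step, and a probe is a conversation of $2W$ bits. Random classification noise is a case of bounded noise, and noiseless labels are a case of adversarial noise. Apply Theorem 1. ∎

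A factor $1/\zeta$ still separates Corollary 1 from the running time in [YZ17]. Theorem 3 shows that counting accesses cannot supply this factor. Our model also does not cover an index built for free over many examples jointly. If the learner builds such an index itself, the bounds apply.

## A Proofs of Theorems 1 and 2

We derive the theorems from Lemmas 1–4, which are proved in Appendix B.

### A.1 Proof of Theorem 1

**The instance.** Let $\phi=\arcsin(2\pi\epsilon)$, so that $\phi\le\min\{\pi/6,7\epsilon\}$. Draw a uniform frame $F=(w,v)$ and set $u=w\cos\phi+v\sin\phi$.

The labels are uniform and independent of $F$ and of the vectors $y_ix_i$. Fix the labels and coins so that the success probability, averaged over $F$, is still at least $2/3$. Rename $y_ix_i$ as $x_i$. We now have a deterministic learner whose examples have density
$$p=1+\zeta\operatorname{sign}(t_1\cos\phi+t_2\sin\phi),\qquad\text{where } t=\sqrt d\,\rho\ \text{ and }\ \rho=F^\top x,$$
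relative to the uniform law. We compare $p$ with the density
$$q=1+\zeta\,t_1\big/\sqrt{t_1^2+\phi^2},$$
which depends on $F$ only through $w$.

Let $\Pi$ be everything the learner sees. Let $K$ be the KL divergence of the law of $\Pi$ under $p$ from its law under $q$, averaged over $F$.

**Step 1: $K\ge cd$.** Suppose one classifier is $\epsilon$-accurate for the targets $u,u'$ given by $(w,v)$ and $(w,v')$. Then
$$|v-v'|\sin\phi=|u-u'|\le\theta(u,u')\le2\pi\epsilon=\sin\phi,$$
so $v\cdot v'\ge\frac12$. The successful $v$ therefore lie in a cap of measure at most $e^{-(d-1)/8}$.

Under $q$, the vector $v$ is uniform on the unit sphere of $w^\perp$ given $(w,\Pi)$. So the success probability under $q$ is at most $e^{-(d-1)/8}$. By data processing, $K\ge\frac23\cdot\frac{d-1}8-\ln2\ge cd$.

**Step 2: one example at a time.** Fix $F$, and let $\mathbb E_0$ refer to a run on uniform examples. Each step reveals a function of a single example, so the examples remain independent given $\Pi$. Hence, if example $i$ has density $p_i$, then $\Pi$ has density $\prod_i\mathbb E_0[p_i(x_i)\mid\Pi]$ relative to the uniform run. Taking logarithms gives
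$$K=\sum_iK_i,\tag{1}$$
where $K_i$ is the averaged divergence of the true run from the run in which only example $i$ is drawn from $q$.

Fix $i$. Let Bob hold $x_i$. Let Alice hold $F$, generate the other examples from $p$, and run the learner. Her view determines $(F,\Pi)$.

Let $\sigma$ be the law of $\rho$ for uniform $x$. In the two runs, her view has the laws $V_p=\int pV_\rho\,d\sigma$ and $V_q=\int qV_\rho\,d\sigma$. So $K_i\le\mathrm{KL}(V_p\|V_q)$.

Take any finite partition of the views. Since $\int(p-q)\,d\sigma=0$, we have $V_p-V_q=\int(p-q)(V_\rho-V_q)\,d\sigma$. On each cell, Cauchy–Schwarz gives
$$(V_p-V_q)^2\le\int\frac{(p-q)^2}q\,\frac{(V_\rho-V_q)^2}{V_\rho+V_q}\,d\sigma\cdot\int q\,(V_\rho+V_q)\,d\sigma .$$
The last factor equals $2V_q$. Divide by $V_q$ and sum over the cells. Then use $\mathrm{KL}\le\chi^2$ and $\frac{(r-s)^2}{r+s}\le2(\sqrt r-\sqrt s)^2$. Since KL is the supremum over finite partitions, and partitioning does not increase $H$,
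$$K_i\le4\int\frac{(p-q)^2}q\,H^2(V_\rho,V_q)\,d\sigma.\tag{2}$$

**Step 3: the Hellinger factor.** Let $\ell_i$ be the expected length of conversation $i$ in the true run. As $p-1$ is odd, $\int|t|^2p\,d\sigma=2$. So $|t|\le2$ with probability at least $\frac12$, and some $\rho_0$ with $|\rho_0|\le2/\sqrt d$ has $\ell(\rho_0)\le2\ell_i$.

Also $\int|t|^2q\,d\sigma=2$. The triangle inequality, convexity of $H^2$ and Lemma 3 give
$$H^2(V_\rho,V_q)\le2H^2(V_\rho,V_{\rho_0})+2\int q(\rho')H^2(V_{\rho'},V_{\rho_0})\,d\sigma(\rho')\le C(1+|t|^2)\frac{1+\ell_i}d.\tag{3}$$

**Step 4: the band factor.** Put $\kappa=\phi^2/(t_1^2+\phi^2)$ and $\delta=1-|t_1|/\sqrt{t_1^2+\phi^2}$. Then $\kappa/2\le\delta\le\kappa$ and $q\ge\delta$. There are two cases.

- If $h_u(x)=h_w(x)$, then $|p-q|=\zeta\delta$. So $(p-q)^2/q\le\zeta^2\kappa$.
- Otherwise $|t_1|\le|t_2|\tan\phi\le2\phi|t_2|$, so $1/\kappa\le1+4t_2^2$. Here $(p-q)^2/q\le4\zeta^2/\delta\le8\zeta^2/\kappa$.

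In both cases $(p-q)^2/q\le8\zeta^2\kappa(1+4t_2^2)^2$.

The density of $t$ is $\frac{d-2}{2\pi d}(1-|t|^2/d)_+^{(d-4)/2}\le e^{-|t|^2/4}$, and $\int\kappa\,dt_1=\pi\phi$. Therefore
$$\int\frac{(p-q)^2}q(1+|t|^2)\,d\sigma\le C\zeta^2\iint\kappa\,e^{-t_2^2/8}\,dt_1dt_2\le C\zeta^2\epsilon.\tag{4}$$

Since $\sum_i(1+\ell_i)\le T$, Step 1 and (1)–(4) give $cd\le K\le C\zeta^2\epsilon T/d$. For coordinate learners, use Lemma 4 in (3). ∎

### A.2 Proof of Theorem 2

Two noiseless targets with disagreement $3\epsilon$ give samples within total variation $3\epsilon n$. The learner distinguishes them with advantage $\frac13$, so $n\ge1/(9\epsilon)$. Set
$$\omega=13\epsilon,\quad\tau=2^{-(B+1)/d},\quad N=\min\Big\{\frac d4,\frac{\eta\tau}{8\omega}\Big\},\quad R=2\sqrt N,\quad\Lambda=\frac{e\sqrt{2N}}\tau .$$
It suffices to show $n\ge ce^{2N/3}$. We may assume $N\ge1$, which implies $\omega\le1$. Note that $\omega R\Lambda\le8\omega N/\tau\le\eta$.

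**The targets.** Let $a=(a_1,a_2)\in\mathbb R^{d\times2}$ be standard Gaussian, and let $u_\pm$ be the direction of $a_1\pm\omega a_2$. Let $G$ be the event that the singular values $s_1\ge s_2$ of $a/\sqrt d$ lie in $[\frac23,\frac43]$. Then $\mathbb P[G]\ge\frac12$ for large $d$. On $G$,
$$\sin\theta(u_+,u_-)\ge\frac{2\omega s_1s_2}{s_1^2(1+\omega^2)}\ge\frac\omega2>2\pi\epsilon,$$
so no classifier is $\epsilon$-accurate for both targets.

**The noise.** For $z\in\mathbb R^2$, let
$$D(z)=\operatorname{sign}(z_1+\omega z_2)-\operatorname{sign}(z_1-\omega z_2),\qquad D_R=D\cdot\mathbf 1\{|z_2|\le R\}.$$
Up to a null set, $|D|=2$ on $\{|z_1|<\omega|z_2|\}$ and $D=0$ elsewhere. Define the low-frequency part
$$L(z)=\int D_R(s,z_2)\,\frac{\sin\Lambda(z_1-s)}{\pi(z_1-s)}\,ds .$$
Then $|L|\le4\omega R\Lambda/\pi\le2\eta$. The Fourier transform of $D_R-L$ is $\hat D_R\,\mathbf 1\{|\xi_1|>\Lambda\}$. In particular $\|D_R-L\|_2^2\le\|D_R\|_2^2=8\omega R^2$. Put
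$$f_\pm(z)=(1-\eta)\big(\operatorname{sign}(z_1\pm\omega z_2)\mp L(z)/2\big).$$

To generate an example of type $\pm$, draw $b\sim N(0,I_d)$ and set $x=b/|b|$ and $Z=a^\top b/\sqrt d$. Then draw $y\in\{-1,1\}$ with mean $f_\pm(Z)$. We have
$$f_\pm(Z)\,h_{u_\pm}(x)\in[(1-\eta)^2,\,1-\eta^2]\subseteq[1-2\eta,\,1].$$
So for each $a$, this distribution has $\eta$-bounded noise with target $u_\pm$. Moreover $f_+-f_-=(1-\eta)(D-L)$.

**The hybrid argument.** Say that a run accepts if $a\in G$ and the output is $\epsilon$-accurate for $u_+$. Changing all examples from type $+$ to type $-$ lowers the acceptance probability by at least $\frac16$. If we change them one at a time, some example $i$ accounts for at least $\frac1{6n}$.

Let Bob hold the vector $b$ of example $i$. Let Alice hold $a$ and simulate everything else. For each fixed value $y$ of the $i$th label, acceptance is a $(B+1)$-bit test $A_y(a,b)$ that vanishes outside $G$. The change at step $i$ equals $\frac12\sum_yy\,\mathbb E[A_y\cdot(f_+-f_-)(Z)]$. So one of the two tests, call it $A$, satisfies
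$$\frac1{6n}\le\big|\mathbb E[A\cdot(D-D_R)(Z)]\big|+\big|\mathbb E[A\cdot(D_R-L)(Z)]\big|.$$

Given $a\in G$, the variable $Z_2$ is centered Gaussian with variance at most $2$. The first term is thus at most $4e^{-R^2/4}=4e^{-N}$.

For the second term, let $\nu(S)=\mathbb E[A\,\mathbf 1\{Z\in S\}]$. For $|\xi|\ge\Lambda$, Lemma 1 and $N\ge1$ give
$$|\hat\nu(\xi)|\le e^{-N}(\Lambda/|\xi|)^{2N}\le e^{-N}(\Lambda/|\xi|)^2 .$$
So $\nu$ has a square-integrable density. By Plancherel and Cauchy–Schwarz, the second term is at most
$$\frac1{2\pi}\|D_R-L\|_2\Big(\int_{|\xi|\ge\Lambda}|\hat\nu|^2\Big)^{1/2}\le\frac{\sqrt{8\omega}\,R\cdot\sqrt\pi\,\Lambda\, e^{-N}}{2\pi}\le\frac{e^{-N}}{\sqrt\omega}.$$

Hence $n\ge\sqrt\omega\,e^N/30$. Squaring this and multiplying by $n\ge1/(9\epsilon)$ gives $n^3\ge ce^{2N}$. ∎

## B Proofs of the Main Lemmas

### B.1 Proof of Lemma 1

We use the sharp Hausdorff–Young inequality [B75]. Let $\hat f(\xi)=\int f(x)e^{i\xi\cdot x}dx$ on $\mathbb R^m$, let $2\le q<\infty$, and let $1/p+1/q=1$. Then
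$$\|\hat f\|_q\le(2\pi)^{m/q}\big(p^{1/p}q^{-1/q}\big)^{m/2}\|f\|_p .$$
Since $p^{q/p}=(1+\frac1{q-1})^{q-1}\le e$, the middle factor is at most $(e/q)^{m/(2q)}$. Take $q=m/(2N)$.

Write $\xi\cdot Z=s\,a'\cdot b$, where $s=|\xi|/\sqrt m$ and $a'=a\xi/|\xi|\sim N(0,I_m)$. Condition on $a\xi^\perp$, which is independent of $a'$. By averaging, we may then assume that $A$ is the indicator of at most $2^B$ disjoint rectangles in $(a',b)$.

For one rectangle $S\times S'$, let $f$ and $g$ be the Gaussian density restricted to $S$ and $S'$. As $f\le(2\pi)^{-m/2}$, we have $\|f\|_p\le(2\pi)^{-m/(2q)}\mathbb P[S]^{1/p}$, and likewise for $g$. By Hölder's inequality, the rectangle contributes at most
$$\Big|\int g(b)\hat f(sb)\,db\Big|\le s^{-m/q}\|g\|_p\|\hat f\|_q\le\Big(\frac e{qs^2}\Big)^{m/(2q)}\mathbb P[S\times S']^{1/p}=\Big(\frac{2eN}{|\xi|^2}\Big)^N\mathbb P[S\times S']^{1/p}.$$
The rectangles are disjoint, so Hölder's inequality also gives $\sum\mathbb P[S\times S']^{1/p}\le2^{B/q}=\tau^{-2N}$. ∎

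### B.2 Proof of Lemma 2

First, $\alpha$ is continuous. Choose rotations $U_\rho$, continuous in $\rho$, with $U_\rho e_3=(\rho,\sqrt{1-|\rho|^2},0,\dots,0)$. A rectangle $S\times S'$ has $\mu_\rho$-measure $\int\mathbf 1_S(Ue_1,Ue_2)\mathbf 1_{S'}(UU_\rho e_3)\,dU$. This is continuous in $\rho$, because translation is continuous in $L^1$ of Haar measure. Dominated convergence extends continuity to tests.

Take $a,b,Z$ as in Lemma 1. Let $G$ be the rectangle $\{\|a\|_{\mathrm F}^2\le4m,\ |b|^2\le4m\}$. On $G$, the players locally form the frame and the unit vector
$$F=\begin{pmatrix}a/\sqrt{4m}\\(I_2-a^\top a/(4m))^{1/2}\\0\end{pmatrix},\qquad x=\begin{pmatrix}b/\sqrt{4m}\\0\\(1-|b|^2/(4m))^{1/2}\end{pmatrix}$$
in $\mathbb R^{m+3}\subseteq\mathbb R^d$. Then $F^\top x=Z/(4\sqrt m)$. They apply a common Haar-random orthogonal matrix and run $A$. This shows that $\mathbf 1_G\,\alpha(Z/(4\sqrt m))$ is an $m$-bit test. So is $\mathbf 1_G$.

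Let $\nu_1$ and $\nu_0$ be the law of $Z$ weighted by these two tests. Lemma 1, with $\tau=\frac12$ and $N=2$, gives $|\hat\nu_j(\xi)|\le\min\{1,C|\xi|^{-4}\}$. So $\int(1+|\xi|)|\hat\nu_j|\le C$, and the measures have $C$-Lipschitz densities $g_1$ and $g_0$.

By continuity, $g_1(z)=g_0(z)\alpha(\rho)$ whenever $z=4\sqrt m\,\rho$. Hence
$$g_0(0)\,|\alpha(\rho)-\alpha(0)|\le|g_0(0)-g_0(z)|+|g_1(z)-g_1(0)|\le C\sqrt m\,|\rho| .$$

It remains to bound $g_0(0)$ from below. With probability at least $\frac12$, $\|a\|_{\mathrm F}^2\le4m$. For such $a$, the conditional law $N(0,a^\top a/m)$ of $Z$ has density at least $\frac1{4\pi}$ at $0$. Also, as $z\to0$,
$$\mathbb P[\,|b|^2\le4m\mid a,\ Z=z\,]\to\mathbb P[\chi^2_{m-2}\le4m]\ge\tfrac34 .$$
Fatou's lemma gives $g_0(0)\ge\frac3{32\pi}$. ∎

### B.3 Proof of Lemma 3

Let $\Delta=H^2(V_\rho,V_{\rho_0})\le2$, and assume $\Delta>0$. Put $\ell=\ell(\rho_0)$ and $r=\lceil6/\Delta\rceil\le8/\Delta$.

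The $r$-fold products of the two laws have Hellinger affinity $(1-\Delta/2)^r\le e^{-3}$. So some event $E$ has probability at least $0.95$ larger under $V_{\rho_0}^{\otimes r}$ than under $V_\rho^{\otimes r}$.

Given one input $(F,x)$, the players run the conversation $r$ times. Each run uses fresh coins and a fresh Haar-random orthogonal matrix applied to both inputs. Alice's $r$ views are i.i.d. with law $V_{F^\top x}$. She accepts if $E$ occurs and the total length is at most $4r\ell$. By Markov's inequality,
$$\alpha(\rho_0)-\alpha(\rho)\ge0.95-\tfrac14>\tfrac12 .$$

An accepted sequence of conversations can be written, with separators, as a ternary string of length at most $4r\ell+r$. So this is an $m$-bit test for $m=\lceil8r(1+\ell)\rceil$, and $\Delta\le72(1+\ell)/m$.

If $m>d-3$, we are done. Otherwise Lemma 2 gives $\frac12\le C\sqrt m(|\rho|+|\rho_0|)$. Then $1/m\le C(1+d|\rho|^2)/d$, and we are again done. ∎

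### B.4 Proof of Lemma 4

The claim is trivial for $|\rho|>\frac18$, so assume $|\rho|,|\rho_0|\le\frac18$. We may also assume that no coordinate is read twice.

Let $k=\lfloor\beta d\rfloor$. Call a unit vector $z$ *spread* if $|z_S|\le\frac18$ for every set $S$ of at most $k$ coordinates. For a small absolute constant $\beta$, concentration on the sphere and a union bound show that a uniform vector is spread with probability at least $1-Ce^{-cd}$. This applies to $x$ and to both columns of $F$.

**At most $k$ reads.** Obtain $x'$ from $x$ by resampling each coordinate uniformly within its interval in a grid of mesh $d^{-3}$. Alice can read a coordinate of $x'$ with $C\ln d$ bits of conversation, doing the resampling herself.

Fix $F$ with spread columns and a set $S$ with $|S|\le k$. Under $\mu_\rho$, the vector $x-F\rho$ is uniform on the sphere of radius $\sqrt{1-|\rho|^2}$ orthogonal to $F$. So $x_S$ has density
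$$f_S(s)\propto\Big(1-|\rho|^2-\big|(I-F_SF_S^\top)^{-1/2}(s-F_S\rho)\big|^2\Big)_+^{(d-|S|-4)/2}.$$
Since $\|F_S\|^2\le\frac1{32}$, the base exceeds $\frac12$ on $|s|\le\frac14$. So $\ln f_S$ is $Cd$-Lipschitz there. The density $f'_S$ of $x'_S$ averages $f_S$ over cells of diameter at most $d^{-5/2}$. Hence $f'_S\ge(1-C/d)f_S$ on $|s|\le\frac18$.

Given $F$ and the coins, a sequence of answers determines the set $S$ that was read. Its density is $f_S$ when reading $x$ and $f'_S$ when reading $x'$. So the two views are within total variation $C/d$, both at $\rho$ and at $\rho_0$. In particular, at $\rho_0$ the expected number of reads of $x'$ is at most $\ell(\rho_0)+C$.

Apply Lemma 3 to the conversation that reads $x'$. The bound $H^2\le2\,\mathrm{TV}$ and the triangle inequality then give the claim.

**Any number of reads.** Stop Alice after $k$ reads, and let $\Delta$ be the squared Hellinger distance between the stopped views. The previous case bounds $\Delta$. Let $\gamma$ and $\gamma_0$ be the probabilities, at $\rho$ and $\rho_0$, that she would continue. Then
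$$H^2(V_\rho,V_{\rho_0})\le\Delta+\gamma+\gamma_0,\qquad\gamma\le2\gamma_0+2\Delta,\qquad\gamma_0\le\ell(\rho_0)/k .$$
These inequalities prove the lemma. ∎

## C Proof of the Upper Bounds

For $0<s\le1$, take a net of the sphere with angular radius $s$ and size at most $(C/s)^d$. To *quantize at scale $s$*, apply a fresh public Haar-random orthogonal matrix to the net, and let the store name the point $\hat x$ nearest to $x$. This takes $d\log_2\frac1s+O(d)$ bits. By orthogonal invariance, for every fixed unit vector $v$,
$$\mathbb P[h_v(\hat x)\ne h_v(x)]\le\frac s\pi,\qquad\mathbb P[\sqrt d\,|v\cdot\hat x|\le t]\le t,\qquad\mathbb E[(v\cdot\hat x)^2\mid x]\le(v\cdot x)^2+\frac{s^2}{d-1}.\tag{5}$$

We also use the VC bound. With probability $1-\delta$ over $m$ samples, every homogeneous halfspace has empirical error within $C\sqrt{(d+\ln(1/\delta))/m}$ of its true error.

**Item 1.** Run epochs $k=0,\dots,k_0$, where $k_0=\lceil\log_2\frac1\epsilon\rceil$. In epoch $k$, put $r=2^{-k}$ and let $w$ be the previous output. Draw examples and treat each as follows.

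1. For $j=1,\dots,k$, obtain a quantization $\hat x_j$ at scale $2^{-j}$. Discard the example as soon as $\sqrt d\,|w\cdot\hat x_j|>7\cdot2^{-j}\min\{j,k+1-j\}$.
2. If the example survives, obtain a quantization $\hat x$ at scale $\zeta r/16$.

After $m_k=C(d+k_0-k)/\zeta^2$ survivors, output a halfspace minimizing the empirical error on their pairs $(\hat x,y)$. Epoch $0$ discards nothing and needs no $w$.

Assume that $k=0$ or $\theta(w,u)\le r$. We show that the output is within angle $r/2$ of $u$ with probability at least $1-2^{k-k_0}/20$.

Take any $v$ with $\theta(v,u)\ge r/2$. Let $v'$ lie on a shortest arc from $u$ to $v$, at angle $r/2$ from $u$. The wedge $S=\{h_u\ne h_{v'}\}$ has mass $r/(2\pi)$ and lies in $\{h_u\ne h_v\}$.

Membership in $S$ depends only on the polar angle of $x$ in one plane, so $\mathbb E[xx^\top\mid S]\preceq\frac2dI$. On $S$ we have $|w\cdot x|\le|(u-v')\cdot x|+|(w-u)\cdot x|$. With (5), this gives
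$$\mathbb E[d(w\cdot\hat x_j)^2\mid S]\le5r^2+2\cdot4^{-j}\le7\cdot4^{-j}.$$
By Markov's inequality, an example from $S$ is discarded with probability at most $\frac17\cdot\frac{\pi^2}3<\frac12$. So bounded noise and (5) give
$$\mathbb P[\text{survive},\,h_v(\hat x)\ne y]-\mathbb P[\text{survive},\,h_u(\hat x)\ne y]\ge\frac{\zeta r}{4\pi}-\frac{2\zeta r}{16\pi}=\frac{\zeta r}{8\pi}.$$
By (5) at level $j=k$, the survival probability is at most $7r$. Among survivors, $v$ therefore has excess error at least $\zeta/(56\pi)$. The VC bound proves the claim, and all epochs succeed with probability at least $0.9$.

It remains to bound the cost. Level $j$ costs $O(jd)$ bits and is passed with probability at most $7j2^{-j}$. So filtering costs $O(d)$ bits per example in expectation. The survival probability does not depend on $w$ and is at least $r/(4\pi)$. The expected cost is thus at most
$$C\sum_{k=0}^{k_0}m_k\,d\Big(2^k+\ln\frac1\zeta\Big)=O\Big(\frac{d^2}{\zeta^2}\Big(\frac1\epsilon+\ln^2\frac1\epsilon\ln\frac1\zeta\Big)\Big).$$
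Aborting at ten times this bound leaves success probability at least $0.8$.

If $w$ were announced for free, each store could run the filter itself and report the result in one bit. For fixed $\eta$, this gives the bound $\tilde O(d/\epsilon+d^2)$ mentioned in the introduction.

**Item 2.** Quantize every example at scale $\zeta\epsilon$ and minimize the empirical error. By (5), every $v$ with $\mathbb P[h_v\ne h_u]>\epsilon$ has excess error at least $(1-\frac2\pi)\zeta\epsilon$ on quantized examples. Apply the VC bound.

**Item 3.** Store $i$ sends $y_i\operatorname{sign}(g_i\cdot x_i)$ for a public $g_i\sim N(0,I_d)$. The learner averages the vectors $y_i\operatorname{sign}(g_i\cdot x_i)\,g_i$. Each has expected squared norm $d$ and mean $\sqrt{2/\pi}\,\zeta\,\mathbb E|u\cdot x|\;u$, whose length is at least $c\zeta/\sqrt d$. By Chebyshev's inequality, $O(d^2/(\zeta\epsilon)^2)$ examples bring the average within angle $\epsilon$ of $u$ with probability at least $2/3$. ∎
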